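# On the Memory Needed to Ignore Stragglers with Gradient Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed gradient descent with $n$ workers and $n$ dataset partitions, a master that waits for $w$ workers obtains the sum of $w$ gradients without coding. Ignore-straggler gradient coding stores $c$ partitions per worker, yet still guarantees only about $w$ gradients in the worst case. We show that the possible improvement is governed by the memory of the master. We consider real linear codes with load and replication at most $c$, and a master that keeps $m$ linear combinations of its messages and must output an exact partial sum. Under the worst arrival order, a deterministic master recovers at most $w+(c-1)(m+1)$ gradients, and a randomized master at most $w+O(c^7\sqrt{cmn})$ in expectation. We then construct a placement, expander repetition, under divisibility conditions on $c$ and $n$. It gains $\Omega(cm)$ gradients deterministically when $m$ exceeds a constant, $w\ge cm$, and $w/n$ is below a small constant. It gains $\Omega(\sqrt{cmn})$ with randomization when $2\le m\le n/c$ and $w/n$ is bounded away from $0$ and $1$. In these ranges, the first bound is tight up to a constant factor, and the second is tight up to a factor independent of $m$ and $n$.**

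## I. Introduction

Large models are usually trained by splitting a dataset into partitions $D_1,\ldots,D_n$ and evaluating their gradients $g_1,\ldots,g_n$ on $n$ workers. A master adds up the results and updates the model. Since some workers may straggle, the master often proceeds after hearing from only $w$ of them. Without coding, it then obtains the sum of $w$ gradients.

Su, Sukhnandan, and Li [1] proposed ignore-straggler gradient coding (IS-GC) to recover more. Each worker sends the sum of $c$ gradients, and the master adds up a largest set of messages with no partition in common. They analyzed fractional repetition (FR), cyclic repetition (CR), and hybrid repetition (HR). When $c\mid n$, their worst-case guarantee for all three placements is $c\lceil w/c\rceil$ gradients [1, Theorem 10], which is less than $w+c$.

They also observed that accepting messages greedily as they arrive is suboptimal for CR, because a later message can make an earlier choice wrong [1, Sec. V-A]. Their decoder therefore chooses after all $w$ messages are in. This requires memory, as each message is as large as the model. FR, in contrast, needs only one running sum.

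In this paper, we ask how far the guarantee can be improved, by any placement and any linear code, when the master has $m$ *registers* that each hold one gradient-sized vector. We call the number of gradients guaranteed beyond $w$ the *gain*. With $\mu=\min(w,n-w)$, our results are as follows.

| Master | Gain of any code with load and replication at most $c$ | Gain of expander repetition ($c$ divides $n$) |
|---|---|---|
| Deterministic | At most $(c-1)(m+1)$ | $\Omega(\min(cm,w))$, if $2048$ divides $c$, $m\ge 2052$, and $w/n$ is below an absolute constant |
| Randomized | At most $40c^7\sqrt{cmn}$ | $\Omega(\min(\sqrt{cm\mu},\mu))$, if $8$ divides $c$ and $m\ge2$ |

Hence, for a deterministic master with a bounded number of registers, the guarantee of [1] is within $O(c)$ of the optimum. When $w/n$ is bounded away from $0$ and $1$, deterministically gaining a small constant fraction of the dataset takes $\Theta(n/c)$ registers. Randomization changes the tradeoff: two registers already gain $\Omega(\sqrt{cn})$ gradients in this range, whereas deterministically they gain at most $3(c-1)$.

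## II. Related Work

Gradient coding was introduced by Tandon *et al.* [2] to recover the full sum despite a bounded number of stragglers. The work closest to ours, besides [1], is that of Sarmasarkar *et al.* [3] on exact partial sums under worst-case stragglers. Their one-message cyclic code recovers $w+c-1$ gradients when $c$ divides this number, and their lower bounds concern computation and communication. Binary codes for full recovery can identify a decodable set as responses arrive [4], [5]. To our knowledge, no earlier work bounds partial recovery in terms of the master's memory.

Expanders have been used for approximate gradient coding [6], [7]. In particular, Glasgow and Wootters [7] place data on vertices and workers on edges, as we do for half of our workers. These schemes output weighted sums with a small $\ell_2$ error, so our bounds do not apply to them.

Our proofs borrow several tools. The deterministic bound uses an extreme-point argument in the style of Beck and Fiala [8]. Lemma 1 combines a standard sampling argument [9] with Odlyzko's bound on binary vectors in a subspace [10]. The randomized decoder uses buckets and signs as in CountSketch [11]. Lemma 2 adapts the technique of serving endangered vertices in advance, known from online matching and routing in expanders [12], [13].

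## III. Background: Gradient Coding with Limited Memory

A *code* consists of vectors $b_1,\ldots,b_n\in\mathbb R^n$. Worker $i$ sends $\sum_v b_i(v)g_v$, and *uses* partition $v$ if $b_i(v)\ne0$. The *load* is the largest number of partitions used by a worker. The *replication* is the largest number of workers using a partition. In FR, CR, and HR, both equal $c$.

Distinct workers $i_1,\ldots,i_w$ arrive in sequence, where $1\le w\le n$. After each arrival, the master may replace its registers by any linear combinations of the registers and the new message. We identify a register with its vector of coefficients, and write $V_t$ for the span of the registers after $t$ arrivals. Thus
$$V_0=\{0\},\qquad V_t\subseteq V_{t-1}+\operatorname{span}(b_{i_t}),\qquad \dim V_t\le m,$$
where $m\ge1$. At the end, the master outputs $\hat g=\sum_{v\in I}g_v$, where the indicator vector $z$ of $I$ belongs to $V_w$.

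The master's decisions may depend on the code, on $w$, and on the identities of all workers received so far, but not on the values of the gradients. Computation and bookkeeping are free.

The gain of a deterministic master is the minimum of $|I|-w$ over all arrival sequences. The gain of a randomized master is the minimum of $\mathbb E|I|-w$, where the code and the sequence are fixed before its coins are tossed. For example, FR recovers at least $c\lceil w/c\rceil$ gradients with $m=1$, by adding the first message of each group.

## IV. Limits of Deterministic Decoding

We give each partition a price $p_v\ge0$ and call a vector $x$ *fair* if $\langle x,p\rangle=\langle x,\mathbf 1\rangle$. A fair output contains at most $\sum_v p_v$ gradients. An adversary can therefore limit the recovery by keeping the registers fair and delivering only fair workers. As the registers impose just $m$ constraints, it has enough freedom to adjust the prices until another worker becomes fair.

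In the following theorem, the load and the number of partitions are arbitrary.

**Theorem 1.** *Consider a code with $n$ workers, $k$ partitions, and replication at most $c$. For every deterministic master with $m$ registers, some sequence of $w$ workers gives*
$$|I|\le \frac kn\big(w+(c-1)(m+1)\big).$$

*Proof.* Let $T=w+(c-1)(m+1)$. We may assume $T<n$. Start with $p=(T/n)\mathbf 1$. Workers with $\langle b_i,\mathbf 1\rangle=0$ are fair, and we deliver them first. If there are at least $w$ of them, then $|I|=\langle z,p\rangle\le kT/n$. Otherwise, rescale every remaining worker so that $\langle b_i,\mathbf 1\rangle=1$, which changes no span.

Let $A$ be the set of delivered workers and $V$ the current register space. Let $P$ be the polytope of all $p\ge0$ such that
$$\langle \mathbf 1,p\rangle=\frac{kT}{n},\qquad \langle x,p\rangle=\langle x,\mathbf 1\rangle\ \ (x\in V),\qquad \langle b_i,p\rangle\le1\ \ (i\notin A).$$
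We maintain the invariant that some $p\in P$ satisfies
$$Y(p):=|A|+\sum_{i\notin A}\langle b_i,p\rangle\ge T.$$
The initial prices do so.

Suppose $|A|<w$, and let $p$ be a vertex of $P$ maximizing $Y$. We claim that $\langle b_i,p\rangle=1$ for some $i\notin A$.

Assume not. Form the matrix whose rows are a basis of $V$, followed by $\mathbf 1$. Its columns indexed by $S=\{v:p_v>0\}$ are linearly independent, as otherwise $p$ could move in two opposite directions within $P$. Hence $|S|\le m+1$.

A partition used by no worker in $A$ has the column $(0,\ldots,0,1)^{\mathsf T}$, so $S$ contains at most one such partition. Consequently, at most $(c-1)(m+1)+1$ undelivered workers use a partition in $S$. Each of them has $\langle b_i,p\rangle<1$, and every other undelivered worker has $\langle b_i,p\rangle=0$. This gives
$$Y(p)<(w-1)+(c-1)(m+1)+1=T,$$
a contradiction.

Now deliver a worker with $\langle b_i,p\rangle=1$. All of $V+\operatorname{span}(b_i)$ is fair, so $p$ remains feasible whatever the master stores. The value $Y(p)$ is unchanged, which preserves the invariant. After $w$ deliveries, $|I|=\langle z,p\rangle\le\langle\mathbf 1,p\rangle=kT/n$. □

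A memory bound remains even if some partitions are replicated heavily.

**Corollary 1.** *With $n$ partitions, load at most $c$, and arbitrary replication, the gain of a deterministic master is at most $2\sqrt{c(m+1)n}$.*

*Proof.* Let $\theta=\lceil\sqrt{cn/(m+1)}\rceil$. At most $cn/\theta$ partitions are used by more than $\theta$ workers. Deleting these coordinates from all vectors leaves a valid master for a code with replication at most $\theta$. By Theorem 1, the gain is at most $cn/\theta+(\theta-1)(m+1)$. □

## V. Limits of Randomized Decoding

The adversary above needs to know the registers, which a randomized master can hide. We now let the prices move at random instead, so that the registers remain nearly fair.

**Theorem 2.** *For a code with $n$ partitions and with load and replication at most $c$, the gain of a randomized master with $m$ registers is at most $40c^7\sqrt{cmn}$.*

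The difficulty is that intermediate combinations may have large coefficients, which amplify small changes of prices. We control them by occasionally turning all remaining workers of a few random partitions into stragglers. A combination is then useful only if it is already binary on those partitions.

### A. Rounding the Registers

**Lemma 1.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $m$, and draw $2q$ coordinates independently and uniformly. There are a list $\mathcal L\subseteq\{0,1\}^n$ and a number $\delta$, determined by $V$ and the draw, with $|\mathcal L|\le2^m$ and $\mathbb E\delta\le3mn/q$, such that the following holds. Every $x\in V$ that takes values in $\{0,1\}$ on the drawn coordinates differs from some member of $\mathcal L$ in at most $\delta$ coordinates.*

*Proof.* Regard coordinates as linear functionals on $V$. Let $C$ consist of those in the span of the first $q$ draws. Among $q+1$ functionals, at most $m$ lie outside the span of the others. By symmetry, $\mathbb E(n-|C|)\le mn/(q+1)$.

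At most $m$ of the first $q$ draws determine $x|_C$. Hence, the vectors that are binary on these draws have at most $2^m$ distinct restrictions to $C$. For each restriction, keep its entries equal to $1$ and set all other coordinates to $0$. These vectors form $\mathcal L$.

Let $\delta'$ be the largest number of nonbinary entries in a restriction whose nonbinary entries are all missed by the last $q$ draws. A union bound gives $\Pr(\delta'>u)\le2^me^{-qu/n}$, so $\mathbb E\delta'\le(m\ln2+1)n/q$. Take $\delta=n-|C|+\delta'$. □

### B. The Arrival Order

Set $R=c^2+(c+1)c^4\le3c^5$ and $q=\lceil\sqrt{cmn}\rceil$. If $n-w\le2cqR$, Theorem 2 follows from $|I|\le n$. We therefore assume $n-w>2cqR$.

Call a worker *priced* if its vector can be rescaled to have entries in $\{0,\pm1\}$ and a positive sum $\sigma_i$. We perform this rescaling, so that $1\le\sigma_i\le c$. All other workers are *free*. We *release* workers over $R$ rounds, and write $p^r$ for the prices after round $r$, with $p^0=(w/n)\mathbf 1$.

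**Free rounds.** Each support meets at most $c(c-1)$ others. We can thus release all free workers in the first $c^2$ rounds, with disjoint supports within each round. The prices do not change.

**Priced rounds.** Let $\Gamma(v)$ consist of $v$ and all partitions that share a worker with $v$. Then $|\Gamma(v)|\le c^2$, and $\Gamma(v)$ meets $\Gamma(u)$ for at most $c^4$ partitions $u$, including $v$. Color the partitions with $c^4$ colors so that the sets $\Gamma(v)$ within each color are disjoint. We sweep through the colors $c+1$ times, spending one round on each color.

Between these rounds, every unreleased worker satisfies $\langle b_i,p\rangle<\sigma_i$. Consider a partition $v$ of the current color with $0<p_v<c$. The values of $p_v$ in $[0,c]$ that keep $\langle b_i,p\rangle\le\sigma_i$ for all unreleased workers form an interval, with the current value in its interior. Move $p_v$ to a random endpoint, with probabilities that preserve its mean.

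These moves are made independently, and no worker is affected by two of them in the same round. Afterwards, release every unreleased worker with $\langle b_i,p\rangle=\sigma_i$. Such a worker is fair.

Each move of $p_v$ either releases a worker using $v$ or fixes $p_v$ at $0$ or $c$. Hence $p^R\in\{0,c\}^n$. An unreleased worker then has $\langle b_i,p^R\rangle\le0$, since this number is a multiple of $c$ below $\sigma_i$.

Let $Z$ be the total number of released workers. During the priced rounds, the quantity
$$Y=\#\{\text{released workers}\}+\sum_{i\text{ unreleased}}\langle b_i,p\rangle/\sigma_i$$
is a martingale. It starts at a fixed value of at least $w$ and ends at a value of at most $Z$. Its increment in a round is a combination of the independent price increments, with coefficients of absolute value at most $c$. Its final variance is therefore at most $c^2\sum_v\operatorname{Var}(p^R_v)\le c^3n$. It follows that
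$$\mathbb E\max(w-Z,0)\le\sqrt{c^3n}.$$

**Deliveries.** After each round, draw $2q$ partitions independently and uniformly, and *ban* every undelivered worker that uses one of them. Bans affect neither prices nor releases. A released worker is delivered in its round, unless it is banned or $w$ workers have already been delivered.

After round $R$, complete the sequence with $J$ further workers that are not banned. This is possible because at most $2cqR<n-w$ workers are banned. Moreover,
$$\mathbb EJ\le2cqR+\sqrt{c^3n}.\tag{1}$$

### C. Recovered Gradients

*Proof of Theorem 2.* The random sequence above does not depend on the master. By averaging, it suffices to bound $\mathbb E|I|$ with the master's coins fixed.

Trace the output $z$ backwards through the register spaces. We obtain vectors $x_0=0,x_1,\ldots,x_R$ such that:

- $x_r$ belongs to the register space after round $r$;
- $x_r-x_{r-1}$ is a combination of the workers delivered in round $r$;
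- $z-x_R$ is a combination of the last $J$ workers.

No worker delivered after round $r$ uses a partition drawn after that round. Thus $x_r$ agrees with the binary vector $z$ on these partitions. The register space is fixed before the draw, so Lemma 1 gives a list $\mathcal L_r$ and a vector $y_r\in\mathcal L_r$ that differs from $x_r$ in at most $\delta_r$ coordinates, where $\mathbb E\delta_r\le3mn/q$. Although $y_r$ may depend on later rounds, $\mathcal L_r$ does not. Put $y_0=0$, $\mathcal L_0=\{0\}$, and $\delta_0=0$.

For $\Phi_r=\langle y_r,\mathbf 1-p^r\rangle$, we have
$$\Phi_r-\Phi_{r-1}=\langle y_r-y_{r-1},\mathbf 1-p^r\rangle+\langle y_{r-1},p^{r-1}-p^r\rangle.\tag{2}$$

To bound the first term, split the coordinates into cells. In a free round, the cells are the supports of the released workers. In a priced round, they are the sets $\Gamma(v)$ of the current color. All remaining coordinates form singleton cells.

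Consider a cell on which $y_r=x_r$ and $y_{r-1}=x_{r-1}$. On this cell, $y_r-y_{r-1}$ is a combination of delivered workers supported in it. In a priced round, this combination is fair. In a free round, it is zero or a multiple of one free vector, and its entries lie in $\{0,\pm1\}$. Its sum is then zero by the definition of a free worker, and the prices are constant. In both cases, the cell contributes zero.

There are at most $\delta_r+\delta_{r-1}$ other cells. Each contributes at most $c^3$, since it has at most $c^2$ coordinates and $|1-p^r_v|\le c$. Thus the first term of (2) has expectation at most $6c^3mn/q$.

For the second term, condition on everything before round $r$. The price increments are independent, have mean zero, and lie in intervals of length $c$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_{y\in\mathcal L_{r-1}}\langle y,p^{r-1}-p^r\rangle\le c\sqrt{\tfrac n2\ln 2^m}\le c\sqrt{mn}.$$

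Finally, $z$ differs from $y_R$ in at most $\delta_R+cJ$ coordinates, so
$$|I|\le\Phi_R+\langle\mathbf 1,p^R\rangle+\delta_R+cJ.$$
Since $\mathbb E\langle\mathbf 1,p^R\rangle=w$, summing (2) and applying (1) yields
$$\mathbb E|I|-w\le R\Big(\frac{6c^3mn}{q}+c\sqrt{mn}+2c^2q\Big)+\frac{3mn}{q}+c\sqrt{c^3n}.$$
The right side is at most $(11c^2R+3+c^2)\sqrt{cmn}\le40c^7\sqrt{cmn}$. □

## VI. Expander Repetition

We now construct a placement in which registers do produce a gain. As in IS-GC, workers send plain sums and the decoders need not know $w$ in advance. Unlike in IS-GC, half of the workers use only $c/2$ partitions.

### A. Placement

Let $d\ge4$ be even, and assume $2d\mid c$ and $c\mid n$. Split the partitions into $N=2n/c$ blocks of size $h=c/2$. Let $f_v$ be the sum of the gradients in block $v$.

Marcus, Spielman, and Srivastava [14, Theorem 1.2] proved that for every even $N$ and every $d\ge3$, some union of $d$ perfect matchings on $N$ vertices has second largest adjacency eigenvalue below $\lambda=2\sqrt{d-1}$. Let $H=M_1\cup\cdots\cup M_d$ be such a multigraph on the blocks. We treat parallel edges as distinct. The number $e(S)$ of edges inside a vertex set $S$ satisfies the standard spectral bound
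$$2e(S)\le d|S|^2/N+\lambda|S|(1-|S|/N).\tag{3}$$

In *expander repetition* $\mathrm{ER}(d)$, each vertex $v$ has $h/2$ workers that send $f_v$, and each edge $uv$ has $h/d$ workers that send $f_u+f_v$. There are $n$ workers in total. The load is $c$, and the replication is $3c/4$.

A vertex or an edge has *arrived* once one of its own workers has. The master discards repeated messages. If $U$ and $F$ are the sets of arrived vertices and edges, then
$$w\le\bar w:=h\big(|U|/2+|F|/d\big)\le n.\tag{4}$$

### B. Randomized Decoding

On an edge $uv$, the master can use either the edge message or the two vertex messages. It cannot afford to postpone this choice for every edge, so Alg. 1 postpones one joint choice for each bucket of edges.

**Algorithm 1** Randomized decoding for $\mathrm{ER}(4)$.

1. Form $\kappa=\lfloor m/2\rfloor$ buckets of two registers each, and choose $j\in\{1,2,3,4\}$ uniformly.
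2. For each $uv\in M_j$ independently, assign the edge to a uniformly random one of the $2\kappa$ registers. Assign $u$ and $v$ to the other register of that bucket.
3. When an assigned vertex or edge first arrives, add its message to its register.
4. From each bucket, take a register containing the most gradients. Output the sum of these registers.

Since $M_j$ is a matching, the messages in the output have no partition in common.

**Theorem 3.** *Let $8\mid c$, $c\mid n$, and $\mu=\min(w,n-w)$. With $m\ge2$ registers, Alg. 1 has gain at least $\min(\mu,\sqrt{cm\mu})/1000$. With $6n/c$ registers, a deterministic master for $\mathrm{ER}(4)$ has gain at least $\mu/80$.*

*Proof.* For an edge $e=uv$, the numbers of blocks covered by its two options differ by
$$a_e=2\cdot1_F(e)-1_U(u)-1_U(v).$$
Choosing a random matching and a random option on each of its edges recovers $\bar w$ gradients in expectation. Hence Alg. 1 recovers
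$$\mathbb E|I|=\bar w+\frac h2\,\kappa\,\mathbb E|X|,\qquad X=\sum_{e\in M_j}a_e\xi_e,\tag{5}$$
where the $\xi_e$ are independent, equal $1$ or $-1$ with probability $1/(2\kappa)$ each, and equal $0$ otherwise.

The deterministic master stores the at most $3N=6n/c$ distinct messages. It then takes the best matching, with the best option on each edge. If $L$ edges have $a_e\neq0$, it recovers at least $\bar w+hL/8$ gradients.

Both claims are immediate if $\bar w\ge w+\mu/2$. Otherwise, $\min(\bar w,n-\bar w)\ge\mu/2$, and we bound $L$ from below.

Every edge leaving $U$ has odd $a_e$. By (3),
$$L\ge(4-2\sqrt3)|U|(1-|U|/N)\ge\tfrac14\min(|U|,N-|U|).$$
Also, $\sum_ea_e=8(\bar w/h-|U|)$ and $|a_e|\le2$, so $\big|\bar w/h-|U|\big|\le L/4$. Together these give $\min(\bar w,n-\bar w)\le5hL$. Thus $hL\ge\mu/10$, which proves the deterministic claim.

Some matching contains $\ell\ge L/4\ge\mu/(20c)$ edges with $a_e\ne0$. Condition on choosing it, which has probability $1/4$. Then $\tau:=\mathbb EX^2\ge\ell/\kappa$ and $\mathbb EX^4\le4\tau+3\tau^2$. By Hölder's inequality,
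$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\min(\tau,\sqrt\tau)}3.$$
By (5), the gain is at least $\frac c{48}\min(\ell,\sqrt{\kappa\ell})$. The claim follows from $\kappa\ge m/3$. □

### C. Deterministic Decoding

A deterministic master with little memory faces an adversary who knows what it has stored. Our master keeps a few messages that can improve a running sum. It chooses them so that any arrival that spoils one also supplies a replacement.

In this subsection, $d=1024$. By (3),
$$2e(S)\le d|S|/13\qquad\text{whenever }|S|\le N/100.\tag{6}$$

**Lemma 2.** *Suppose at most $N/600$ vertices are named, one per update. We can maintain a growing set $B$ containing all named vertices, and give each vertex of $B$ two outgoing arcs along edges of $H$, such that:*

1. *every vertex has at most one incoming arc;*
2. *arcs from earlier updates never change;*
3. *every new arc ends outside the set $B$ as it stood before the update.*

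*Proof.* Let $K$ consist of $B$ and the heads of all arcs, so that $|K|\le3|B|$. Between updates, we ensure that each vertex outside $B$ has at most $d/2$ edges into $K$.

When a vertex outside $B$ is named, denote the current sets by $B_0$ and $K_0$, and add the vertex to $B$. Then repeat two steps:

- Match each vertex of $B\setminus B_0$ to two neighbors outside $K_0$, with all these heads distinct. Extend the previous matching of this update by augmenting paths, so that $K$ only grows.
- If a vertex outside $B$ has more than $d/2$ edges into $K$, add one such vertex to $B$. Otherwise, end the update.

Let $\nu$ be the number of names so far. We show by induction that $|B|\le2\nu$ and that the matching exists.

Suppose $|B|\le2\nu$, so that $3|B|\le N/100$. Assume that some nonempty $S\subseteq B\setminus B_0$ has fewer than $2|S|$ neighbors outside $K_0$. Adding these neighbors to $S$ gives a set $S'$ with $|S'|<3|S|$ and $2e(S')\ge d|S|/2$, contradicting (6). The matching therefore exists by Hall's theorem.

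Every unnamed vertex of $B$ has more than $d/2$ edges into $K$. Thus
$$(|B|-\nu)d/2\le2e(K)\le3|B|d/13,$$
and $|B|\le13\nu/7<2\nu$. The bound $|B|\le2\nu$ therefore survives the next addition. □

We will use one consequence of the degrees. For $S\subseteq B$, exactly $2|S|$ arcs start in $S$ and at most $|S|$ end there. Hence
$$\text{at least }|S|\text{ arcs go from }S\text{ to its complement.}\tag{7}$$

**Theorem 4.** *Let $d=1024$, $2d\mid c$, $c\mid n$, $m\ge2d+4$, and $w\le n/(2400d)$. A deterministic master for $\mathrm{ER}(d)$ with $m$ registers has gain at least $\min(cm,w)/(80d)$.*

*Proof.* The master keeps $d+1$ running sums: one for the arrived vertices, and one for the arrived edges of each $M_j$. Give the first sum weight $1/2$ and each other sum weight $1/(2d)$. Their weighted average number of gradients is $\bar w$.

Call a vertex *touched* if it or an incident edge has arrived. At most $|U|+2|F|\le2d\bar w/h$ vertices are touched. If this number ever exceeds $N/600$, then $\bar w\ge n/(1200d)\ge2w$, and the best running sum suffices. If $|U|\le w/(2h)$ at the end, then (4) gives $2h|F|/d\ge3w/2$, and the best matching sum suffices. We assume from now on that neither happens.

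**Tokens.** On each new arrival, the master first names its one or two vertices in Lemma 2, and then marks it as arrived. Thus $B$ contains all touched vertices.

An *escape* is a directed path of arcs, possibly a single vertex, that ends outside $B$ and contains no arrived vertex or edge. A vertex is *live* if an escape starts there. A *token* is a live vertex $v$ with an incoming arc $u\to v$ such that $u$ or the edge of this arc has arrived.

Naming changes neither the live vertices nor the tokens. To see this, let $B_0$ be the set before an update. The descendants of a vertex outside $B_0$ all lie outside $B_0$, so they are untouched. By (7), they cannot all lie in $B$, where we count a vertex among its own descendants. Thus old escapes extend. Conversely, a new escape becomes an old one when stopped at its first vertex outside $B_0$. Finally, new arcs start at untouched vertices and create no tokens.

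Escapes of distinct tokens are vertex-disjoint. Indeed, since incoming arcs are unique, one of two intersecting escapes would pass through the other token, its incoming arc, and the tail of that arc. This is impossible because the tail or the edge has arrived.

Marking an arrival therefore destroys at most one token. If it does, the arrived vertex or edge lies on a former escape of that token. It is not the last vertex, which is outside $B$. The next vertex on this escape is still live and has just become a token. Hence *every arrival that destroys a token creates another*.

**Storage.** The master tracks up to $\kappa=\lfloor(m-d-1)/2\rfloor\ge m/4$ tokens. It drops destroyed tokens and fills vacancies with tokens created by the current arrival. By induction, it always tracks either all tokens or exactly $\kappa$ of them.

A tracked token $v$ with incoming arc $u\to v$ has two registers, which record the messages of $u$ and of that edge. Since a vertex never regains liveness, the token is created when the first of these two arrives. Thus neither message is missed.

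**Number of tokens.** At the end, let $S$ be the set of vertices that are not live. Then $U\subseteq S\subseteq B$. By (7), at least $|U|$ arcs $u\to v$ lead from $S$ to live vertices, and their heads are distinct. Each such $v$ is a token, since otherwise $u$ would be live. The master therefore tracks at least $\min(\kappa,|U|)$ tokens.

**Output.** The pair $\{u,v\}$ of a token meets the pairs of at most four other tokens: $u$, the other child of $u$, and the two children of $v$. Select at least a fifth of the tracked tokens with pairwise disjoint pairs. For a selected token $v$, let $e\in M_j$ be the edge of its incoming arc. The vertex $v$ has not arrived, and there are three cases.

- If only $u$ has arrived, add $f_u$ to the running sum of $M_j$.
- If only $e$ has arrived, add $f_u+f_v$ to the vertex sum.
- If both have arrived, add their difference $f_v$ to the vertex sum.

In each case, the added blocks were absent from that sum. All sums remain valid outputs, and each selected token raises their weighted average by at least $h/(2d)$. The best sum therefore has at least
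$$\bar w+\frac{h\min(\kappa,|U|)}{10d}\ge w+\frac{\min(cm,w)}{80d}$$
gradients. □

## VII. Tradeoff between Memory and Recovery

We now combine the bounds, optimizing over all codes with load and replication at most $c$.

**Corollary 2.** *Let $8\mid c$ and $c\mid n$, and fix $0<\varepsilon<1/2$.*

1. *Under the assumptions of Theorem 4, if $cm\le w$, the optimal deterministic gain is $\Theta(cm)$, with absolute constants.*
2. *If $\varepsilon n\le w\le(1-\varepsilon)n$ and $2\le m\le n/c$, the optimal randomized gain is $\Theta(\sqrt{mn})$, with constants depending only on $c$ and $\varepsilon$.*
3. *If $\varepsilon n\le w\le(1-\varepsilon)n$ and $0<\gamma\le\varepsilon/80$, a deterministic gain of $\gamma n$ requires at least $\gamma n/c-1$ registers, and $6n/c$ registers suffice.*

*Proof.* The three statements follow from Theorems 1 and 4, Theorems 2 and 3, and Theorems 1 and 3, respectively. □

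## VIII. Conclusion

We have shown that improving the worst-case recovery of IS-GC by linear coding costs memory at the master. In the ranges of Corollary 2, each register is worth $\Theta(c)$ gradients to a deterministic master, while for fixed $c$ a randomized master gains $\Theta(\sqrt{mn})$ gradients from $m$ registers. We have not optimized the constants. Two gaps remain: the randomized bounds differ by a factor of order $c^7$, and the deterministic bound is not known to be tight for small $m$ when $w$ is a large fraction of $n$.
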